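# Noise-Variant UCB with Logarithmic Exploration Has Almost Surely Near-Linear Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-fidelity Bayesian optimization can account for input-dependent fidelity by rewarding the uncertainty that a query removes. The Noise-Variant Upper Confidence Bound (NVUCB) does so with a logarithmically growing weight, and a regret bound of order √T, up to logarithms, has been stated for it. We ask how fast it learns on a typical objective. For the squared exponential prior on an interval, we prove that its regret is T·exp(−(log T)^{o(1)}) on almost every sample path with an interior maximum. The algorithm is therefore consistent, but its regret exponent is one. Its queries stall at a minimum of the posterior variance, and we show that the growing weight breaks such stalls too rarely to give any polynomial rate.

## 1 INTRODUCTION

Bayesian Optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian Process (GP) and maximizing an acquisition function. With several information sources, the acquisition function must also account for how accurate each source is at each input.

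Fan et al. [2024] propose NVUCB for this purpose. It replaces the posterior standard deviation in UCB with the square root of the one-step variance reduction. After n queries at an isolated input, this bonus is of order 1/n, while the estimation error is of order 1/√n. The weight on the bonus grows without bound, however, so no region is abandoned forever. On finitely many arms, that is enough for very small almost sure regret [Cowan and Katehakis, 2015]. We ask whether it is enough on a continuous domain.

We make three contributions:

1. We determine the almost sure regret exponent of NVUCB under its prescribed schedule, for the squared exponential prior on an interval. At interior maxima the exponent is one, although the regret is sublinear.
2. We deduce that the regret bound of Fan et al. [2024, Theorem 4.7] fails with probability arbitrarily close to one, at every confidence level.
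3. We develop a spectral argument that limits how often growing exploration can end a stall.

## 2 BACKGROUND

### 2.1 GAUSSIAN PROCESSES WITH INPUT-DEPENDENT NOISE

Let $f$ be a centered GP on $D$ with kernel $k$. Source $j\in\{1,\dots,J\}$ returns $f(x)$ plus independent $\mathcal N(0,\delta_j^2(x))$ noise. Let $\mathcal F_t$ be generated by the first $t-1$ observations, and let $\mu_t,k_t,\sigma_t^2$ be the posterior mean, covariance and variance. Write $V_t(x)$ for the posterior variance of $f'(x)$. The regret is $R_T=\sum_{t\le T}[\max f-f(x_t)]$.

### 2.2 NOISE-VARIANT UCB

Multi-fidelity NVUCB chooses $(x_t,j_t)$ to maximize $\mu_t(x)+\beta_t^{1/2}\sigma_t^2(x)/\sqrt{\sigma_t^2(x)+\delta_j^2(x)}$. It always selects a least noisy source. With $\delta=\min_j\delta_j$ and $b_t=\beta_t^{1/2}$, the query $x_t$ therefore maximizes

$$\alpha_t(x)=\mu_t(x)+b_t\frac{\sigma_t^2(x)}{\sqrt{\sigma_t^2(x)+\delta^2(x)}}.\tag{1}$$

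Ties are broken measurably. Put $d_t^2=\sigma_t^2(x_t)+\delta^2(x_t)$ and $q_t=k_t(\cdot,x_t)/d_t$. Then

$$\mu_{t+1}=\mu_t+q_t\xi_t,\qquad k_{t+1}=k_t-q_t\otimes q_t,\tag{2}$$

where $\xi_t$ is standard normal given $\mathcal F_t$. If $\|\cdot\|$ is the reproducing kernel norm of $k$, that of $k_t$ is

$$\|h\|_t^2=\|h\|^2+\sum_{u<t}h(x_u)^2/\delta^2(x_u).\tag{3}$$

The posterior standard deviation of $f^{(i)}(x)$ is $\sup\{|h^{(i)}(x)|:\|h\|_t\le1\}$.

### 2.3 RELATED WORK

For the squared exponential prior, ordinary UCB has regret $\tilde O(\sqrt T)$ [Srinivas et al., 2010, Iwazaki, 2025]. In one dimension this is optimal up to logarithms [Scarlett, 2018].

Bonuses proportional to the variance appear in reward-biased maximum likelihood [Hung et al., 2021] and in Contal et al. [2014]. An erratum to the latter withdraws its guarantee and reports instances of linear regret. For finitely many arms, Cowan and Katehakis [2015] show that the bonus $b_t/n$ gives almost sure regret $O(b_T)$ for slowly diverging $b_t$. Our result shows that the continuous problem behaves in the opposite way.

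The closest negative results concern incomplete learning by greedy rules [Lai and Robbins, 1982, den Boer and Zwart, 2014, Keskin and Zeevi, 2018, Slivkins et al., 2025]. They prove failure with positive probability in parametric or finite-action models. The idea of becoming trapped at an uninformative action comes from this literature. Our lower bound holds with probability one, for an infinite-dimensional prior, and for a consistent rule with unbounded exploration weight.

We use the series description of the Gaussian kernel's Hilbert space [Steinwart et al., 2006]. Our determinant estimate is akin to flat-limit asymptotics [Barthelmé and Usevich, 2021]. Yarotsky [2013] used the rapid decay of this kernel's conditional variance to study noiseless expected improvement.

## 3 METHOD

This section is an informal outline. Complete proofs are in Appendix A.

### 3.1 STALLS

Near the optimum, one observation moves the maximizer of (1) in proportion to $g=\frac12(\sigma_t^2)'$. That move changes $g$ in proportion to $g$. This multiplicative noise drives $g$ to zero, and the queries settle at a local minimum of the variance. Further observations there reveal almost nothing about the slope. Ordinary UCB moves away because $\sigma_t$ develops a corner at such a point, whereas the bonus in (1) stays smooth.

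### 3.2 COUNTING ESCAPES

As $b_t$ grows, NVUCB occasionally queries far from the optimum. Such queries can end a stall if their values are correlated with the local slope. Each escape multiplies the number of correct digits of the optimum by at most a constant.

We show that the information collected in past stalls has a spectral gap: each direction in function space is either very well measured or barely measured. Escapes can then continue only while the number of well measured directions keeps increasing. After a small multiple of $\log\log T$ increases, analyticity makes the posterior variance so small everywhere that no further escape occurs before time $T$.

## 4 THEORETICAL RESULTS

**Assumption 4.1.** *$D$ is a compact interval, and $k$ is a squared exponential kernel with any amplitude and length scale.*

**Assumption 4.2.** *The functions $\delta_j$ are known, continuous and positive. Their minimum is $C^3$ outside a finite set.*

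**Assumption 4.3.** *$\beta_t=A\log t+A'$ with $A,A'>0$.*

The schedule of Fan et al. [2024] has $A=8$ in one dimension. Their confidence parameter $\epsilon$ enters through $A'$. Let $\mathcal E$ be the event that $f$ attains its maximum at an interior point $x^*$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, $R_T=o(T)$ almost surely. Almost surely on $\mathcal E$, for every $\kappa>0$ and all sufficiently large $T$,*

$$R_T\ge T\exp\{-(\log T)^\kappa\}.$$

*In particular, $\log R_T/\log T\to1$ almost surely on $\mathcal E$.*

**Corollary 4.5.** *For every $c>0$, $\limsup_T\Pr\{R_T\le T^{1-c}\}\le1-\Pr(\mathcal E)$.*

The probability $\Pr(\mathcal E)$ does not depend on $\epsilon$. It tends to one as the length scale decreases, because $\max f$ diverges in probability while the endpoint values keep their law.

Theorem 4.7 of Fan et al. [2024] asserts $R_T=\tilde O(\sqrt T)$ with probability at least $1-\epsilon$ in this setting, so it cannot hold. The gap is in their equation (50). It treats a sum over discretizations of $x^*$ as the information gained by querying those points. The variances in that sum are conditioned on the points actually queried.

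## 5 CONCLUSION

A logarithmically growing weight makes NVUCB consistent but gives no polynomial rate at an interior optimum. This holds even with a correct prior and known fidelities. Our result is asymptotic and one-dimensional. We have not proved it for higher dimensions, Matérn kernels or learned noise levels.

# Appendix

## A PROOFS

Rescale so that $k(x,x')=e^{-(x-x')^2/2}$. Throughout, $T$ is large and $L=\log T$. Positive constants $c,C$ may change between occurrences.

### A.1 PRELIMINARIES

Equation (3) gives

$$\sigma_t^2(x),\ V_t(x)\ge c/t,\qquad V_{t+n}(x)\ge V_t(x)/(1+Cn).\tag{4}$$

For every query sequence,

$$\sum_{t\le T}\sigma_t^2(x_t)\le CL^2.\tag{5}$$

For constant noise this is Srinivas et al. [2010, Lemmas 5.3–5.4 and Theorem 5]. It applies here because raising the noise to $\max\delta$ increases all posterior variances.

**Lemma A.1.** *Let $\|h\|\le1$ and $a\in D$.*

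1. *If $h(w)=0$ for a complex $w$ with $|w-a|\le1/2$, then $\|h/(x-w)\|\le2$. For $w=a$ the bound is $1$.*
2. *If $h$ has $m$ distinct zeros in $D$, then $\sup_D|h|\le C^m/\sqrt{m!}$.*
3. *There is $\tilde h$ with $\|\tilde h\|\le2\sqrt L$, $\tilde h'(a)=h(a)$ and $\sup_D|\tilde h-(x-a)h|\le T^{-10}$. Consequently $\sigma_t(a)\le L\sqrt{V_t(a)}$ for $t\le T$.*

*Proof.* Write $h(x)=e^{-(x-a)^2/2}\sum_nc_n(x-a)^n/\sqrt{n!}$, so that $\|h\|^2=\sum|c_n|^2$. Deleting $c_0$ and dividing by $x-a$ defines a contraction $S$. Division by $x-w$ is $\sum_{j\ge0}(w-a)^jS^{j+1}$, which proves the first claim.

The second follows from the interpolation remainder and $|h^{(m)}|\le\sqrt{2^mm!}$.

For the third, truncate the series at degree $\lfloor L\rfloor$ and multiply by $x-a$. If $h=k_t(a,\cdot)/\sigma_t(a)$, then (3) gives $\|\tilde h\|_t\le L$, and the consequence follows. ∎

**Lemma A.2.** *Almost surely, $\mu_t\to f$ in $C^3(D)$ and $R_T=o(T)$. Moreover, for each $\iota>0$ and all large $t$, uniformly on $D$,*

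$$\operatorname{sd}(f^{(i)}(x)\mid\mathcal F_t)\le\omega_t:=b_t^{-1/2+\iota}\quad(0\le i\le3),\tag{6}$$

*and $|f'(x)-\mu_t'(x)|\le C\sqrt{V_t(x)\log t}$.*

*Proof.* The martingale $\mu_t$ converges in $C^3$. By (5), some $u\in[t/2,t]$ has $b_u\sigma_u^2(x_u)\le1$. Comparing $\alpha_u(x)$ with $\alpha_u(x_u)$ gives $\sup\sigma_t^2=O(1/b_t)$, with a random constant. Hence the limit of $\mu_t$ is $f$.

Functions with $\|h\|_t\le1$ are uniformly bounded in every $C^n$, so the Landau–Kolmogorov inequality gives (6). The last estimate is a Gaussian union bound on grids of mesh $1/t$, with (4) absorbing the discretization error. Finally,

$$\max f-f(x_t)\le2\|f-\mu_t\|_\infty+Cb_t\sigma_t^2(x_t),$$

and (5) gives $R_T=o(T)$. ∎

### A.2 LOCALIZATION

Almost surely the maximizer is unique [Kim and Pollard, 1990, Lemma 2.6], and $f',f''$ have no common zero [Azaïs and Wschebor, 2009, Proposition 6.5]. Also, $f'$ is almost surely nonzero on the finite set in Assumption 4.2.

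Up to a null set, $\mathcal E$ is therefore a countable union of events $\mathcal E'$ of the following form. The unique maximizer is interior to a fixed closed interval $\Omega$, on which $\delta$ is $C^3$ and $-f''\ge1/M$. In addition, $\|f\|_{C^3(D)}\le M$.

Fix such an event and $\kappa\in(0,1)$. Set $B=L^\kappa$ and $\iota=\kappa/100$. A quantity is *negligible* if it has a deterministic bound that is $o(L^{-C})$ for every $C$.

Let $\hat x_t$ maximize $\mu_t$, and let $t_0$ be the first time that $V_t(\hat x_t)\le e^{-B^2}$. By (4), $cB\le b_t\le C\sqrt L$ for $t_0\le t\le T$. Put $Z=\{x:|x-\hat x_{t_0}|\le e^{-B}\}$. Call $t\in[t_0,T)$ *regular* if:

- (6) holds and $\|\mu_t\|_{C^3}\le2M$;
- $Z\subset\Omega$, $-\alpha_t''\in[1/(2M),2M]$ on $Z$, and $\alpha_t'$ has a zero $z_t\in Z$;
- $v_t:=V_t(z_t)\le e^{-B}$;
- either $x_t=z_t$ (a *near* time) or $\sigma_t^2(x_t)\ge b_t^{-1-5\iota}$ (a *far* time).

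Regularity is $\mathcal F_t$-measurable. By (5), there are at most $L^3$ far times.

**Lemma A.3.** *Almost surely on $\mathcal E'$, for all large $T$, we have $V_{t_0\wedge T}(x^*)\ge L^{-5}e^{-B^2}$. Every $t\in[t_0,T)$ is regular, and for $t\le t'<T$,*

$$v_t\le L^8e^{-B^2},\qquad L^{-4}\le\frac{v_t}{V_t(x^*)}\le L^4,\qquad\max\{|z_{t'}-x^*|,\sqrt{v_{t'}}\}\le L^4\sqrt{v_t}.\tag{7}$$

*Proof.* Apply Lemma A.2 at $\hat x_t$ and at $x^*$, using the concavity of $f$ and $\mu_t$ on $\Omega$. This bounds $|\hat x_t-x^*|$ by $C\sqrt L$ times either $\sqrt{V_t(\hat x_t)}$ or $\sqrt{V_t(x^*)}$. Since $\sqrt{V_t}$ is $\omega_t$-Lipschitz, the two variances agree within $L^4$. The first claim follows from (4), and $V_t(x^*)\le L^4e^{-B^2}$ for $t\ge t_0$. By Lemma A.1, $\sigma_t(x^*)$ is negligible too.

On $|x-x^*|\le2b_t^{-2\iota}$, Taylor's formula and (6) now bound the second derivative of the bonus by $Cb_t\omega_t^2b_t^{-4\iota}=o(1)$. Its first derivative is at most $Cb_t(\sigma_t\sqrt{V_t}+\sigma_t^2)$. Thus

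$$|\alpha_t'(x)-f'(x)|=o(L^2)\sqrt{V_t(x)}.$$

This produces $z_t$. Evaluating at $z_t$ and $x^*$, and using the monotonicity of $V_t(x^*)$, gives (7).

If $x_t\ne z_t$, then $|x_t-\hat x_t|>b_t^{-2\iota}$. The bonus at $x_t$ must cover a mean deficit of at least a constant times $b_t^{-4\iota}$, so $t$ is far. ∎

Let $\mathcal A_T$ be the event that $\mathcal E'$ and these conclusions hold and $t_0<T$. An assertion holds *with high probability* (w.h.p.) if the probability that it fails on $\mathcal A_T$ is $O(B^{-1/20})$. Martingale arguments are stopped at $\zeta$, the first irregular time after $t_0$, capped at $T$. They are never conditioned on $\mathcal A_T$.

We will use one anti-concentration bound. On $\mathcal E'$, $|x^*-a|\le r$ implies $|f'(a)|\le Mr$. For a stopping time $\tau$ and $\mathcal F_\tau$-measurable $a,r$, it follows that

$$\Pr\{\mathcal E',\ |x^*-a|\le r\mid\mathcal F_\tau\}\le Mr/\sqrt{V_\tau(a)}.\tag{8}$$

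### A.3 NEAR AND FAR QUERIES

Put $s_t=\sigma_t^2(z_t)$ and $g_t=\frac12(\sigma_t^2)'(z_t)$. Then $g_t^2\le s_tv_t$, and $s_t$ is negligible. Let $p=0.99$ and

$$Y_t=\big(|g_t|^p+s_t^{0.98}\big)\mathbf 1\{t<\zeta\}.$$

**Lemma A.4.** *At a near time $t<\zeta$,*

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le\Big(1-\frac{0.97s_t}{\delta^2(z_t)}\Big)Y_t-cv_t^2|g_t|^p.\tag{9}$$

*Proof.* Drop the index $t$. Put $H=-\alpha''(z)$, $\theta=1-s/d^2$, $\nu=v^2+s$ and $\bar\xi=1+|\xi|$. Also put $K=\frac12(\sigma^2)''(z)=v+O(\omega\sqrt s)$. We have

$$q(z)=s/d,\quad q'(z)=g/d,\quad\|q\|_{C^3}\le C\omega\sqrt s,\quad b_{t+1}-b_t\le C/t\le Cs.$$

Hence $\alpha_{t+1}'(z)=g\xi/d+O(bs(|g|+s))$. If $t+1$ is regular, then $\Delta=z_{t+1}-z$ satisfies $|\Delta|\le C(|g|+bs^2)\bar\xi$. Between the two points, $\alpha_{t+1}''=-H+O(\omega\sqrt s\,\bar\xi)$. Therefore

$$\Delta=\frac{g\xi}{Hd}+O\big((\omega\sqrt s\,|g|+bs^2)\bar\xi^2\big).\tag{10}$$

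At the fixed point $z$, update (2) multiplies $s$ and $g$ by $\theta$ and changes $K$ by $O(\omega s)$. Between the two points, $|(\sigma_{t+1}^2)'''|\le C\omega(\sqrt v+\sqrt s)\bar\xi$. Taylor's formula gives

$$g_{t+1}=g\Big(\theta+\frac{K\xi}{Hd}\Big)+O\big((\omega\nu|g|+b\sqrt\nu\,s^2)\bar\xi^3\big),$$

$$s_{t+1}\le\theta s+\frac{2\theta g^2\xi}{Hd}+C(\sqrt\nu\,g^2+\omega s^2)\bar\xi^4.$$

For the first line, use $\mathbb E|1+a\xi|^p=1-\frac12p(1-p)a^2+o(a^2)$ and $K^2\ge v^2/2-o(s)$. Subadditivity separates the additive error, whose $p$th moment is $o(s^{1.98})$. So the first term of $Y_{t+1}$ has conditional mean at most

$$|g|^p(1-0.98s/\delta^2-cv^2)+o(s^{1.98}).$$

The right side of the second line is nonnegative for all $\xi$ if $C$ is large, because $g^4/s\le vg^2$. By Jensen's inequality, the second term of $Y_{t+1}$ has conditional mean at most

$$s^{0.98}\big(1-0.98s/\delta^2+o(s)\big)+Cs^{-0.02}\sqrt\nu\,g^2.$$

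The last term is $o(\nu)|g|^p$, since $g^2\le|g|^p(sv)^{0.505}$. Adding the two bounds proves (9). ∎

**Lemma A.5.** *If a stopping time $\tau$ is near, then w.h.p. at most $B^{1/10}$ far times lie in $[\tau,\tau e^{\sqrt B}]$.*

*Proof.* Write $b=b_\tau$ and $\omega=\omega_\tau$. On this interval $b_t\le b+1$. The martingale $\mu_t(x)-\mu_\tau(x)$ has predictable variation $Q_t(x)=\sigma_\tau^2(x)-\sigma_t^2(x)$. The change in the bonus at $x$ is at most $-c_1bQ_t(x)+C\omega^2$, for a fixed $c_1>0$.

The exponential martingale inequality on a grid of mesh $b^{-2}$ gives, w.h.p., for all $x$ and all $t\in[\tau,T)$,

$$\mu_t(x)-\mu_\tau(x)\le\tfrac12c_1bQ_t(x)+C\omega^2.$$

Since $s_\tau$ is negligible and $z_\tau$ maximizes $\alpha_\tau$, Doob's inequality gives, w.h.p.,

$$\alpha_t(x_t)\ge\mu_t(z_\tau)\ge\alpha_\tau(x_t)-2\omega^2.$$

Together these imply $Q_t(x_t)\le Cb^{-2+2\iota}$.

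Divide $D$ into cells of length at most $b^{-4\iota}$. If $u$ is far and $x$ is in the cell of $x_u$, then (6) gives $k_u(x_u,x)\ge\sigma_u^2(x_u)/2$. That query adds at least $cb^{-2-10\iota}$ to $Q(x)$. Each cell therefore receives $O(b^{12\iota})$ far queries. The total is $O(b^{16\iota})\le B^{1/10}$. ∎

### A.4 STAYING IN AND ENTERING A STALL

A *stall time* is a near time with $s_t\le L^{-50}v_t^2$. At a far time define

$$\eta_t=|q_t'(z_t)|/\sqrt{v_t}\le C\sigma_t(x_t).\tag{11}$$

Given a stall time $\tau$, call $t\in[\tau,T)$ *protected* if $\sum\eta_u^p\le B^{-1/5}$, where the sum runs over far $u\in[\tau,t)$.

**Lemma A.6.** *Let a stopping time $\tau$ be a stall time, and put $v=v_\tau$. W.h.p., every protected $t$ satisfies*

$$v_t=v\big(1+O(B^{-1/20})\big),\qquad|z_t-x^*|\ge\sqrt v/L,$$

*and every $t\in[\tau,T)$ with $t\le\tau e^{\sqrt B}$ is protected.*

*Proof.* The last claim follows from Lemma A.5, (6) and (11).

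Set $a=B^{-1/20}$ and $X_t=(\mu_t'-\mu_\tau')(z_\tau)/\sqrt v$. Then $\langle X\rangle_t=1-V_t(z_\tau)/v$. The derivative of the bonus at $z_\tau$ is negligible relative to $\sqrt v$. At a regular time with $|X_t|,\langle X\rangle_t\le a$, concavity and Taylor's formula therefore give

$$|z_t-z_\tau|\le Ca\sqrt v,\quad v_t=v(1+O(a)),\quad s_t\le v^2,\quad|g_t|\le v^{3/2}.\tag{12}$$

Let $S$ be the first $t$ at which a bound on $X$ fails, $t=\zeta$, or including the query at $t$ would violate the protection inequality. This is a stopping time.

At a far $t<S$ we have $|q_t(z_t)|\le v$. If $t+1$ is regular, then (2) gives $|z_{t+1}-z_t|\le C(\eta_t+v)\sqrt v\,\bar\xi_t$. Between these points $|(\sigma_{t+1}^2)''|\le Cv\bar\xi_t^2$. Hence

$$|g_{t+1}-g_t|\le C(\eta_t+v)v^{3/2}\bar\xi_t^3,\qquad s_{t+1}\le Cv^2\bar\xi_t^4.$$

The conditional mean increase in $Y$ is at most $C(\eta_t^p+v^{0.4})v^{3p/2}$.

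Sum these increases and (9). Using the stall condition at $\tau$ and $|g_t|\le v^{3/2}$, we obtain

$$\mathbb E\Big[\sum_{\tau\le t<S,\ \rm near}g_t^2\ \Big|\ \mathcal F_\tau\Big]\le CB^{-1/5}v.$$

By (2), (6) and the one-dimensional Sobolev inequality, $\sum_{t\ge\tau}\sup|q_t''|^2\le C\omega_\tau^2$. Thus

$$\langle X\rangle_S\le\frac Cv\sum_{\rm near}g_t^2+C\sum_{\rm far}\eta_t^2+Ca^2\omega_\tau^2,$$

which has mean $O(B^{-1/5})$. The probability that a bound on $X$ fails at $S$ is therefore $O(B^{-1/5}/a^2)$. So (12) holds w.h.p. at all protected times. Finally, (8) gives $|z_\tau-x^*|\ge(C+1)a\sqrt v$ w.h.p. ∎

**Lemma A.7.** *Let $t_1\in[t_0,T)$ be a stopping time and $v=v_{t_1}$. W.h.p., either $t_1+v^{-6}\ge T$ or there is a stall time in $[t_1,t_1+v^{-6}]$.*

*Proof.* Choose $h$ with $\|h\|_{t_1}=1$ and $h'(z_{t_1})=\sqrt v$. By (6), $h'\ge\sqrt v/2$ within distance $B^{1/4}\sqrt v$ of $z_{t_1}$. This interval contains $x^*$ w.h.p., because $f'(z_{t_1})$ has conditional variance $v$ and mean $o(\sqrt v)$. Its subset where $|h|\le v/B$ is an interval of length at most $4\sqrt v/B$. By (8), $|h(x^*)|\ge v/B$ w.h.p.

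Suppose the stated range lies before $T$ and contains no stall time. Index time by $u=t-t_1$. By (5), $\sum v_u^2\le L^{53}$ over its near times. With (7), this gives

$$v_u\le L^Cu^{-1/2},\qquad|z_u-x^*|\le L^Cu^{-1/4},\qquad s_u\le L^C/u.\tag{13}$$

For the last bound, compare by Taylor's formula with a near query in $[u/2,u]$ of variance at most $L^3/u$. All three bounds are trivial for $u\le L^4$.

For $u\ge v^{-5}$, (3) and (13) give $\|h\|_{t_1+u}^2\le(1+o(1))\,u\,h(x^*)^2/\delta^2(x^*)$. Hence $s_u/\delta^2(z_u)\ge0.99/u$.

Apply Lemma A.5 at the first near $u\ge v^{-5}$. W.h.p. there is an interval $[u_1,u_2]\subset[v^{-5},v^{-6}]$ of near times with $u_2/u_1\ge\exp(B^{1/3})$. Its start is one of $O(B^{1/10})$ stopping times. Apply (9) and the maximal inequality for nonnegative supermartingales at each of them. W.h.p., $Y_u\le BY_{u_1}(u_1/u)^{0.96}$ on the interval, so

$$|g_u|\le L^Cu_1^{-3/4}(u_1/u)^{0.9}.$$

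W.h.p., all $\bar\xi_t\le L$, and every partial sum of the martingale terms in (10) is at most $L(\sum g_t^2)^{1/2}+T^{-2}$ in absolute value. This follows from the exponential inequality, with a union bound over endpoints and dyadic values of the variation. Summing (10) gives

$$|z_u-z_{u_2}|\le L^Cu_1^{-1/4}(u_1/u)^{0.4}\qquad(u_1\le u\le u_2).$$

Together with (13), this yields $\sum_{u\le u_2}|z_u-z_{u_2}|^2\le L^Cu_1^{1/2}(u_2/u_1)^{0.2}$.

Apply Lemma A.1(3) to $h$ at $z_{u_2}$. By (7), $|h(z_u)|\le|h(x^*)|+L^Cv\le L^C|h(x^*)|$ for all $u$. Testing with $\tilde h$ in (3) gives

$$1/v_{u_2}\le L^C\Big(v^{-2}+\sum_{u\le u_2}|z_u-z_{u_2}|^2\Big)\le L^Cu_1^{1/2}(u_2/u_1)^{0.2}.$$

With (13), this forces $(u_2/u_1)^{0.3}\le L^C$, a contradiction. ∎

### A.5 STAGES

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the algorithm, and add them to $\mathcal F_1$. Set $n_0=t_0$ and define successively:

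- $\tau_i$, the first stall time at or after $n_{i-1}$, and $w_i=v_{\tau_i}$;
- $n_i$, the first later time with $v_t<L^{-20}e^{-U_i}w_i$.

*Stage $i$* is $[\tau_i,n_i)$. It is *complete* if $n_i<T$. Put $N=\lfloor(\log_2B)/100\rfloor$.

**Proposition A.8.** *The probability that $\mathcal A_T$ holds and $N$ stages are complete is $O(B^{-3/100})$.*

The proof occupies the rest of this section and Sections A.6 and A.7. It uses $O(4^N)=O(B^{1/50})$ high-probability assertions. We suppose that they hold and that $N$ stages are complete, and derive a contradiction.

By Lemma A.6 and $\tau_i\ge c/s_{\tau_i}$,

$$n_i\ge\tau_ie^{\sqrt B}\ge e^{\sqrt B}w_i^{-2}.\tag{14}$$

A *marker* of stage $i$ is one of its near queries at distance at least $\sqrt{w_i}/(2L)$ from $x^*$. By (7), all near queries after the stage lie within $L^{-6}\sqrt{w_i}$ of $x^*$. Markers $y,y'$ of stages $i<j$ thus satisfy

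$$L^{-2}\sqrt{w_i}\le|y-y'|\le L^5\sqrt{w_i}.\tag{15}$$

A second divided difference, with the uniform bound on third derivatives, gives the following fact.

**(F)** *Suppose $\|h\|\le2$, and $h(y)/w_i$ is negligible at a marker $y$ of each of three different stages $i$. Then $h''$ is negligible on $Z$.*

By Lemma A.6 and (5), each stage has a marker of variance at most $L^3e^{-\sqrt B}w_i^2$. Hence $h''$ is negligible on $Z$ whenever $\|h\|_{\tau_4}\le1$.

For $i\ge4$, let $y_i$ be the near query in stage $i$ with the smallest $s_t$. Put $J_i=\{x:|x-x^*|\le L^7\sqrt{w_i}\}$.

**Lemma A.9.** *For $4\le i\le N$, the point $y_i$ is a marker, and*

$$n_i\sigma_{n_i-1}^2(y_i)\le L^3,\qquad\sum_{u<n_i,\ x_u\in J_i}|x_u-y_i|^2\le L^C/w_i.\tag{16}$$

*Proof.* The first bound follows from (5) and (14). Let $t=n_i-1$, and take $h$ with $\|h\|_t=1$ and $h'(z_t)=\sqrt{v_t}$. Since $h''$ is negligible, $h'\ge L^{-10}\sqrt{w_i}/2$ on $J_i$. For $u\le t$ and $x_u\in J_i$, it follows that

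$$|x_u-y_i|\le2L^{10}\big(\sigma_u(x_u)+\sigma_t(y_i)\big)/\sqrt{w_i}.$$

Squaring and summing proves the second bound. Taking $u=\tau_i$ gives $|z_{\tau_i}-y_i|\le4L^{-15}\sqrt{w_i}$, so $y_i$ is a marker. ∎

### A.6 A SPECTRAL GAP

Put $z=z_{\tau_4}$ and $r=L^6\sqrt{w_4}$. Define the $\mathcal F_{\tau_4}$-measurable norm

$$\|h\|_\circ^2=\|h\|^2+\sum_{u<\tau_4,\ |x_u-z|\ge r}h(x_u)^2/\delta^2(x_u),$$

with reproducing kernel $k_\circ$. By (7), all later near queries lie in $Z'=\{x:|x-z|\le2r/L^2\}$. For $0\le m\le N$, put

$$\rho_m(y)=\sup\{|\varphi(y)|:\|(x-z)^m\varphi\|_\circ\le1\}.$$

For $I\subset\{4,\dots,N\}$, let $G(I)=\det[\sqrt{n_in_j}\,k_\circ(y_i,y_j)]_{i,j\in I}$, with $G(\emptyset)=1$.

**Lemma A.10.** *Up to an error $O(N^2\log L)$,*

$$\log G(I)=2\sum_{m<|I|}\log\rho_m(z)+\sum_{i\in I}\Big(\log n_i+|\{j\in I:j>i\}|\log w_i\Big).\tag{17}$$

*Proof.* Suppose $h(w)=0$ with $|w-z|\le r/2$. Lemma A.1 gives $\|h/(x-w)\|_\circ\le2\|h\|_\circ/r$. Moving this zero to $w'$, by multiplying by $(x-w')/(x-w)$, increases the norm by a factor at most $1+2|w-w'|/r$.

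Move $m$ zeros from $Z'$ to $z$, and conversely. This shows that the $k_\circ$ standard deviation at $y$, conditional on exact values at distinct $a_1,\dots,a_m\in Z'$, is within a factor two of $\rho_m(y)\prod_j|y-a_j|$.

We claim that $\rho_m(y)\asymp\rho_m(z)$ on $Z'$. Let $\varphi$ attain $\rho_m(y)$. It has no complex zero $w$ with $|w-y|\le r/20$. Indeed, moving that zero to $y+2(w-y)$ and taking real parts would double its value at $y$, while multiplying its norm by at most $1.1$.

Lemma A.1 gives $\|\varphi\|\le1$, so $|\varphi|<C$ on this disc. Testing with $e^{-(x-z)^2/2}$ gives $\rho_m(y)\ge1/T$. Thus $\log(C/|\varphi|)$ is positive and harmonic on the disc, and at most $2L$ at its center. By Harnack's inequality it varies by $O(1/L)$ on $Z'$. Since $y\in Z'$ was arbitrary, the claim follows.

Now write the determinant as a product of successive conditional variances and use (15). ∎

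For $4\le l\le N$, define the quadratic form $\mathcal G_l(h)=\sum_{i=4}^ln_ih(y_i)^2$. Put $\Lambda=e^{\sqrt B/4}$.

**Lemma A.11.** *Apart from failure probability $O(4^NB^{-1/20})$, no $\mathcal G_l$ has an eigenvalue in $[\Lambda^{-1},\Lambda]$ relative to $\|\cdot\|_\circ^2$.*

*Proof.* Let $n>0$ be determined at time $\tau_i$ without using $U_i$. We first show that w.h.p. a complete stage $i$ has

$$|\log n_i-\log n|>\sqrt B/3.\tag{18}$$

Let $\tau$ be the first stall time at or after $\max\{\tau_i,\frac12ne^{-\sqrt B/3}\}$. By (5) and (14), $[n_i/2,n_i)$ contains a stall time. If (18) fails, then $\tau<n_i\le\tau e^{\sqrt B}$. Lemma A.6 then places the threshold $L^{-20}e^{-U_i}w_i$ within a factor $1+O(B^{-1/20})$ of $v_\tau$. This has probability $O(B^{-1/20})$, because $U_i$ is independent of $(w_i,v_\tau)$.

Now take $|I|=|I'|+1$, and let $i$ be the largest element of their symmetric difference. In the difference of the expressions (17), all terms with index above $i$ cancel. What remains is $\pm(\log n_i-\log n)+o(\sqrt B)$, for an $n$ of the above kind. Apply (18) to each of the at most $4^N$ pairs.

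Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\mathcal G_l$. Their $m$th elementary symmetric polynomial is $\sum G(I)$, over $I\subset\{4,\dots,l\}$ with $|I|=m$. So $\lambda_1\cdots\lambda_m$ is within a factor $2^N$ of the largest such $G(I)$. Each $\lambda_m$ is therefore within $4^N$ of a ratio $G(I)/G(I')$, and the lemma follows. ∎

### A.7 PROOF OF PROPOSITION A.8

Let $m_l$ be the number of eigenvalues of $\mathcal G_l$ above $\Lambda$. It is nondecreasing in $l$.

**Step 1: a decomposition.** Suppose $l\le l'$ and $m_l=m_{l'}=m$. We claim that every $h$ with $\|h\|_{n_l}\le1$ can be written as $h=h_0+h_1$, where

$$h_0\text{ has }m\text{ distinct zeros in }D,\qquad\|h_1\|_\circ\text{ and }\mathcal G_{l'}(h_0)\text{ are negligible.}\tag{19}$$

Choose $I\subset\{4,\dots,l'\}$ of size $m$ maximizing $G(I)$. If $h_0$ vanishes at $y_i$ for all $i\in I$, then

$$\mathcal G_{l'}(h_0)\le\|h_0\|_\circ^2\sum_{4\le j\le l',\ j\notin I}\frac{G(I\cup\{j\})}{G(I)}\le\frac{N4^N}{\Lambda}\|h_0\|_\circ^2.$$

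These functions form a subspace of codimension $m$. It meets the top $m$-dimensional eigenspace of $\mathcal G_l$ only at zero, so we can decompose $h$ with $h_1$ in that eigenspace. By (16), $\mathcal G_l(h)\le NL^3$. Hence

$$\sqrt\Lambda\,\|h_1\|_\circ\le\sqrt{NL^3}+o(1)(1+\|h_1\|_\circ),$$

which proves (19).

**Step 2: the count must increase.** Suppose $m_{l-1}=m_{l+2}$ for some $5\le l\le N-2$. Let $t$ be a far time in stage $l$. Since $\|q_t\|_t\le1$, we can write $q_t=h_0+h_1$ as in (19).

By (14), $h_0(y_i)/w_i$ is negligible for $i=l,l+1,l+2$. Fact (F) makes $h_0''$ negligible on $Z$. Interpolating at $y_l$ and $y_{l+1}$, we obtain a negligible $\varepsilon$ such that, on $Z$,

$$|h_0'(x)|\le\varepsilon\big(|x-x^*|+\sqrt{w_l}\big),\qquad|h_0(x)|\le\varepsilon\big(|x-x^*|+\sqrt{w_l}\big)^2.\tag{20}$$

The queries before $t$ that are absent from $\|\cdot\|_\circ$ fall into three groups.

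1. Near queries in stages $4,\dots,l$, together with earlier queries within $r$ of $z$. These are covered by the sums in (16). By (19) and (20), their total $\sum h_0(x_u)^2$ is at most $2\mathcal G_l(h_0)+NL^C\varepsilon^2$, which is negligible.
2. Near queries between these stages. They are not stall times. By (7) and (20), $h_0(x_u)^2\le L^C\varepsilon^2v_u^2\le L^C\varepsilon^2s_u$. Their total is negligible by (5).
3. At most $L^3$ far queries. At these, $h_0$ is bounded and $h_1$ is negligible.

Also, $\langle h_0,h_1\rangle_\circ$ is negligible. Thus $|\langle h_0,h_1\rangle_t|$ is at most a negligible multiple of $1+\|h_1\|_t$. The reproducing property gives

$$\|h_1\|_t^2=h_1(x_t)/d_t-\langle h_0,h_1\rangle_t,$$

so $\|h_1\|_t$ is negligible. By (20), so is

$$\eta_t\le\|h_1\|_t+|h_0'(z_t)|/\sqrt{v_t}.$$

This holds for all far times in stage $l$. Hence $n_l$ is protected, and Lemma A.6 gives $v_{n_l}\ge w_l/2$. That contradicts the definition of $n_l$. Therefore $m_{l+2}>m_{l-1}$ for every such $l$, and $m_{N-1}\ge N/4$.

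**Step 3: the last stage cannot end.** Apply (19) with $l=l'=N-1$, followed by Lemma A.1(2). For $t\ge n_{N-1}$, this bounds $\sup\sigma_t$ by $C^m/\sqrt{m!}$ plus a negligible term, where $m\ge N/4\ge c\log L$. The whole bound is negligible. By (11), $n_N$ is protected, which is again a contradiction. ∎

### A.8 PROOF OF THEOREM 4.4

Sublinearity is part of Lemma A.2.

Work on $\mathcal A_T$ and put $w_0=e^{-B^2}$. By Lemma A.3 and (4), $v_{n_i}\ge L^{-C}w_i$ whenever $n_i<T$. Apply Lemma A.7 at $n_0,\dots,n_{N-1}$. The next stall time, or time $T$, arrives within $L^Cw_i^{-6}$ steps of $n_i$. By (4) and (7), $v_t\ge w_i^8$ until then. In particular, $w_{i+1}\ge w_i^8$.

By Proposition A.8, apart from failure probability $O(B^{-3/100})$,

$$V_T(x^*)\ge L^{-C}\exp(-8^NB^2)\ge\exp(-B^3).$$

When $t_0\ge T$, the same bound follows directly from Lemma A.3.

The failure probabilities are summable along $T=\lceil\exp(2^n)\rceil$. Since $V_T(x^*)$ is monotone, the Borel–Cantelli lemma gives, almost surely on $\mathcal E'$ and for all large $T$,

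$$V_T(x^*)\ge\exp\{-C(\log T)^{3\kappa}\}.\tag{21}$$

Let $a_T$ be a median of $x_1,\dots,x_T$. It is $\mathcal F_T$-measurable, so

$$\Pr\{|f'(a_T)|\le\sqrt{V_T(a_T)}/L^2\}\le L^{-2}.$$

This is summable over dyadic $T$. On $\mathcal E'$, for all large dyadic $T$, we therefore have

$$\sqrt{V_T(x^*)}\le\sqrt{V_T(a_T)}+C|a_T-x^*|\le CL^2|a_T-x^*|.$$

At least half the queries are as far from $x^*$ as $a_T$. Moreover, $f(x^*)-f(x)\ge c_f|x-x^*|^2$ on $D$ for some random $c_f>0$. Hence

$$R_T\ge c\,c_f\,T\,V_T(x^*)/L^4.$$

Combine this with (21) and the monotonicity of $R_T$. Taking a sequence $\kappa\downarrow0$ and the countable union of the events $\mathcal E'$ proves the theorem. Corollary 4.5 follows by dominated convergence. ∎
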